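# Security games on arbitrary set families: a strongly quasi-polynomial reduction to matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a family of subsets of an $m$-element set, given by an oracle that finds a member of minimum weight. A *defender* picks $B\in\mathcal F$, and an *attacker* picks a row $a_i$ of a rational $d\times m$ matrix $A$ and gains $a_i(B)-c_i$. The ellipsoid method solves this zero-sum game with a number of operations that depends on the length of the numbers. We give a deterministic algorithm that computes an exact equilibrium by solving $T=m^{O(\log(\rho+2))}$ explicit matrix games of size at most $d\times T$, where $\rho$ is the rank of $A$. It uses $d^{O(1)}T$ further arithmetic operations and oracle calls, whatever the entries of $A$ and $c$ are. No structure is assumed on $\mathcal F$. Thus, if linear programming is strongly polynomial, as was recently announced, all these games can be solved with a quasi-polynomial number of operations. The reduction extends to games in which both players have a family, and to linear programs over 0-1 polytopes with arbitrary side constraints. For perfect matchings we give a strongly polynomial reduction to explicit linear programming.

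## 1 Introduction

Let $E$ be a set of $m\ge2$ elements, and let $\mathcal F$ be a nonempty family of subsets of $E$. We know $\mathcal F$ only through an oracle that, for integer weights on $E$, returns a member of minimum weight. The *defender* picks $B\in\mathcal F$, and at the same time the *attacker* picks one of $d$ attacks. Attack $i$ costs $c_i$ and yields $a_i(e)$ for each $e\in B$. The attacker maximizes the expected value of $a_i(B)-c_i$, and the defender minimizes it. We write $A$ for the matrix with rows $a_i$, and $\rho$ for its rank. The data are arbitrary rationals, so an attack may affect many elements, each to a different degree.

If $A$ is diagonal and $\mathcal F$ consists of the bases of a matroid, this is the Matroid Base Game of Szeszlér [18]. He asked for a strongly polynomial algorithm when $\mathcal F$ consists of the common bases of two matroids, and Baïou and Barahona [1] gave one. They use the diagonal form of $A$ to reduce the game to a search over one parameter. Behind this lies a general question: does an algorithm for the defender's best response suffice to solve the game with few operations, independently of the numbers?

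The ellipsoid method gives a weakly polynomial algorithm, see [8] and [20]. Frank and Tardos [7] removed the dependence on the numbers for the minimization of one linear function, which is the case $d=1$. Multidimensional parametric search [4], [15] treats fixed $d$. It needs a minimization algorithm that operates linearly on the weights, and in general its exponent grows at least linearly with $d$. The bounds of [5] for exact linear programming with an oracle depend on a condition number of the constraint matrix.

When $\mathcal F$ consists of the singletons we have an arbitrary matrix game, so a general algorithm must be able to solve those. Here we show that, up to a quasi-polynomial factor, nothing else is needed. For every family $\mathcal F$, the game reduces to $m^{O(\log(\rho+2))}$ explicit matrix games. With known randomized algorithms for linear programming, this gives $m^{O(\log d)}2^{O(\sqrt{d\log d})}$ expected operations for $d\ge 2$.

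A recent preprint [21] announces a strongly polynomial algorithm for linear programming. None of our proofs depends on it. With such an algorithm our bound becomes $d^{O(1)}m^{O(\log(\rho+2))}$, which is never more than $d^{O(1)}m^{O(\log m)}$. This applies, for instance, to stable sets of perfect graphs [8] and to parity bases of linear matroids over a fixed finite field [9]. We do not obtain a polynomial reduction for all families, and we leave that question open.

The algorithm is a rule for column generation. It solves restricted games and combines their solutions by taking Radon points. Iterated Radon points were introduced in [3] to approximate center points, and were used in [11] to combine hypotheses in learning. Concentrating on the constraints violated by earlier solutions is the idea of Schapire's recursive boosting [17] and of Clarkson's algorithm [2]. Those methods sample or list the constraints, and here we can do neither. We show that the violated constraints can be represented in turn by a nearest point, a convex body and a face, all computable with the oracle.

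The paper is organized as follows. Section 2 contains notation and tools. In Section 3 we state the main theorem and use it to solve the game and its extensions. Section 4 contains its proof. Section 5 is devoted to perfect matchings.

## 2 Preliminaries

We use $\chi^B$ for the incidence vector of $B$, and $P$ for the convex hull of $\{\chi^B \mid B\in\mathcal F\}$. An *operation* is an addition, subtraction, multiplication, division, comparison or oracle call. A rational number, vector or linear system is *short* if its encoding length is bounded by a polynomial in $m$ alone. The oracle will only receive short weights, so it may be implemented by a weakly polynomial algorithm.

For an affine function $\ell$ we put $V(\ell)=\{p\mid \ell(p)<0\}$, and we say that $\ell$ *violates* the points of $V(\ell)$. The closed Euclidean ball with center $q$ and radius $r$ is denoted by $U(q,r)$. We put $R=5m^2$ and $\Delta=m!$.

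### 2.1 Polytopes given by an oracle

The following facts come from the ellipsoid method, see Chapters 4–6 of [8].

**Theorem 1** *Let $Q$ be the set of points of $P$ that satisfy a given short linear system. Each of the following takes $m^{O(1)}$ operations.*

*(a) Decide whether $Q$ is empty, optimize a short linear function over $Q$, and find $\dim Q+1$ affinely independent vertices.*

*(b) Minimize exactly over $Q$ a short quadratic function that is strictly convex on the affine hull of $Q$.*

*(c) If $k=\dim Q\ge1$, find short affine coordinates that identify the affine hull of $Q$ with $\mathbb R^k$, so that $U(0,1)\subseteq Q\subseteq U(0,R)$.*

In (b) the minimizer is short, so it is recovered from a close approximation by continued fractions. For (c), as in [12], take a simplex spanned by vertices of $Q$, and exchange a vertex as long as this more than doubles the volume. If the final simplex is mapped to $\operatorname{conv}\{0,e_1,\dots,e_k\}$, then $Q\subseteq[-2,2]^k$. The simplex contains the ball of radius $1/(2k)$ centered at $(1,\dots,1)/(2k)$, and it remains to translate and scale.

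Let $F$ be a face of $P$ of dimension $k\geq 1$. The projection on some $k$ coordinates maps $F$ bijectively onto a full-dimensional 0-1 polytope. By Cramer's rule, each facet of $F$ is defined by an inequality $s\ge0$, where $s$ is an affine function of these coordinates with integer coefficients of absolute value at most $\Delta$. We call $s$ a *facet function* of $F$. The results of Frank and Tardos [7], combined with [8], allow data that are not short.

**Theorem 2** *Each of the following takes $m^{O(1)}$ operations.*

*(a) Given a nonempty face $F$ and any affine function $\ell$, find a vertex $v$ that minimizes $\ell$ over $F$, and an identity $\ell=\ell(v)+\sum_j\lambda_js_j$ valid on $F$. Here $\lambda_j\ge0$, and the $s_j$ are at most $m$ facet functions of $F$.*

*(b) Write any given point $p\in P$ as a convex combination of at most $m+1$ vertices.*

Indeed, [7] replaces a vector $w$ by a short vector $\bar w$ such that $w\cdot z$ and $\bar w\cdot z$ have the same sign for all integer vectors $z$ within a prescribed short bound. Apply this to the linear part of $\ell$ in the coordinates of $F$, or to $(1,p)$, and solve the resulting short problem. By Cramer's rule, the dual basis or the simplex obtained is also valid for the original data.

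We also need to round halfspaces.

**Lemma 3** *Let $\ell$ be an affine function on $\mathbb R^k$, $k\le m$, and let $\gamma>0$ be short. With $m^{O(1)}$ operations we can find a short closed halfspace $H$, possibly empty or equal to $\mathbb R^k$, such that $V(\ell)\cap U(0,R)\subseteq H$ and every point of $H\cap U(0,R)$ is within distance $\gamma$ of a point of $V(\ell)$.*

*Proof.* This is clear if $\ell$ is constant. Otherwise scale $\ell$ so that its linear part has maximum norm 1. If the constant term exceeds $kR$ in absolute value, then $\ell$ has constant sign on $U(0,R)$, and we take $H=\emptyset$ or $H=\mathbb R^k$. If not, bisection on each coefficient gives a short $\bar\ell$ with $|\ell-\bar\ell|\le\gamma/3$ on $U(0,R)$. Take $H=\{\bar\ell\le\gamma/3\}$. On $H\cap U(0,R)$ we have $\ell\le2\gamma/3$, and a step of length $\gamma$ along a suitable axis decreases $\ell$ by $\gamma$. □

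### 2.2 Radon points

**Lemma 4** *Let $\ell_1,\dots,\ell_h$ be affine functions that lie in an affine space of dimension at most $h-2$. By Gaussian elimination we can find a convex combination $\ell$ of them with*
$$V(\ell)\subseteq\bigcup_{s<t}\big(V(\ell_s)\cap V(\ell_t)\big).$$

*Proof.* Find $\alpha\ne0$ with $\sum\alpha_t=0$ and $\sum\alpha_t\ell_t=0$, and scale it so that its positive entries add up to 1. Put
$$\ell=\sum_{\alpha_t>0}\alpha_t\ell_t=\sum_{\alpha_t<0}|\alpha_t|\ell_t .$$
If $\ell(p)<0$, then each of the two sums has a negative term at $p$. □

We call $\ell$ a *Radon point* of $\ell_1,\dots,\ell_h$.

## 3 The game

A *responder* is a subroutine that receives a finite set $X\subseteq P$ and returns an affine function $\ell_X$ that is nonnegative on $X$. We make no assumption on how it chooses its answer. All the results in this section follow from the theorem below, whose proof is given in Section 4.

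**Theorem 5** *Suppose that the answers of a responder lie in an affine space of dimension at most $h-2$, where $3\le h\le m+3$. There is a deterministic algorithm that finds a convex combination $\sum_X\theta_X\ell_X$ of answers that is nonnegative on all of $P$. It makes $m^{O(\log h)}$ calls to the responder, each with $m^{O(\log h)}$ short points, and $m^{O(\log h)}$ other operations. If the answers are rational with length at most $L$, then all numbers have length at most $m^{O(\log h)}L^{O(1)}$.*

Notice that the hypothesis always holds with $h=m+3$.

### 3.1 Computing the payoff and both mixed strategies

A mixed strategy of the defender matters only through its vector of marginals $p\in P$. A mixed strategy of the attacker is a probability row vector $x\in\mathbb R^d$. The equilibrium payoff is
$$\hat\mu=\min_{p\in P}\max_x\ x(Ap-c)=\max_x\min_{p\in P}\ x(Ap-c).$$
If the defender is restricted to a finite set $X\subseteq P$, we obtain the matrix game
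$$\mu_X=\max\Big\{\mu \ \Big|\ x(Ap-c)\ge\mu\ \text{ for } p\in X,\quad \sum_ix_i=1,\quad x\ge0\Big\}. \tag{1}$$
By solving it we mean finding basic optimal solutions of (1) and of its dual.

**Theorem 6** *For some $T=m^{O(\log(\rho+2))}$, the payoff $\hat\mu$ and optimal mixed strategies of both players can be computed deterministically by solving at most $T$ matrix games of size at most $d\times T$, with $d^{O(1)}T$ other operations. If $(A,c)$ has length $L$, all numbers in the reduction have length at most $TL^{O(1)}$.*

*Proof.* Given $X$, the responder finds an optimal solution $x_X$ of (1) and returns
$$\ell_X(p)=x_X(Ap-c)-\mu_X .$$
These functions lie in the span of the rows of $A$ and the constants, so Theorem 5 applies with $h=\rho+3$. Put $\bar x=\sum\theta_Xx_X$. Then
$$\bar x(Ap-c)\ge\sum\theta_X\mu_X\qquad\text{for all }p\in P,$$
and so $\hat\mu\ge\sum\theta_X\mu_X$. On the other hand $\mu_X\ge\hat\mu$ for every $X$, because $X\subseteq P$. Therefore $\bar x$ is optimal, and $\mu_X=\hat\mu$ whenever $\theta_X>0$.

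For such a set $X$, the dual solution of (1) is a distribution on $X$ whose mean is optimal for the defender. Theorem 2(b) turns this mean into a distribution on at most $m+1$ members of $\mathcal F$. Finally, the points of $X$ are short, so the basic solutions of (1) have length $L^{O(1)}$. □

A linear program with $d+1$ variables and $n$ constraints can be solved with $n^{O(1)}2^{O(\sqrt{d\log d})}$ expected arithmetic operations [2], [10], [14]. This gives the first part of the following.

**Corollary 7** *For $d\ge2$ the game can be solved exactly with $m^{O(\log d)}2^{O(\sqrt{d\log d})}$ expected operations. If linear programming has a strongly polynomial algorithm, then it can be solved with $d^{O(1)}m^{O(\log(\rho+2))}$ operations.*

### 3.2 Extensions

Suppose first that the attacker also picks a set $S$ from a family $\mathcal G$, given by an oracle on a ground set of at most $m$ elements. The payoff is $(\chi^S)^{\top}A\chi^B-c(S)+b(B)$, where $A$ is any matrix of rank $\rho$, and $b$ gives the defender's costs.

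**Theorem 8** *Optimal strategies for the game with two families can be computed by solving $m^{O(\log(\rho+2))}$ matrix games of size $m^{O(\log(\rho+2))}$, with $m^{O(\log(\rho+2))}$ other operations.*

*Proof.* If the defender is restricted to $X$, we have the game of Theorem 6 with the roles exchanged. Its matrix has the rows $(c-Ap)^{\top}$, $p\in X$, so its rank is at most $\rho+1$. The responder solves it with Theorem 6. It obtains the payoff $\mu_X$ and the attacker's marginals $x_X$, and returns $\ell_X(p)=x_X(Ap-c)+b\cdot p-\mu_X$. These functions lie in an affine space of dimension at most $\rho+1$. Now the proof of Theorem 6 applies, and the bounds of the two levels multiply. □

**Theorem 9** *For any $b$, $c$ and any $d\times m$ matrix $A$ of rank $\rho$, the problem*
$$\min\{b\cdot p\mid p\in P,\ Ap\le c\} \tag{2}$$
*reduces to $T=m^{O(\log(\rho+2))}$ explicit linear programs of size $d^{O(1)}T$, with $d^{O(1)}T$ other operations.*

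*Proof.* Problem (2) is feasible if and only if $\hat\mu\le0$. In that case Theorem 6 gives a set $X_0$ of at most $m+1$ vertices whose convex hull contains a feasible point. Given $X$, solve (2) with $P$ replaced by $\operatorname{conv}(X\cup X_0)$. Let $\nu_X$ be the value, and $x_X\ge0$ the multipliers of $Ap\le c$. The responder returns $\ell_X(p)=b\cdot p+x_X(Ap-c)-\nu_X$. Theorem 5, with $h=\rho+3$, gives $b\cdot p\ge\sum\theta_X\nu_X$ for every feasible point of (2). Thus the best of the restricted solutions is optimal. □

The objective need not be piecewise linear.

**Theorem 10** *Let $\Phi:\mathbb R^m\to\mathbb R$ be convex. Suppose that a subroutine, given $X$, returns exactly a minimizer $p_X$ of $\Phi$ over $\operatorname{conv}X$ and a subgradient $g_X$ at $p_X$ with $g_X\cdot(p-p_X)\ge0$ for all $p\in X$. With $m^{O(\log m)}$ operations we can make $m^{O(\log m)}$ calls, each with $m^{O(\log m)}$ points, so that one of them returns a minimizer of $\Phi$ over $P$.*

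*Proof.* Apply Theorem 5 with $\ell_X(p)=g_X\cdot(p-p_X)$ and $h=m+3$. For $p\in P$ we get
$$\Phi(p)\ge\sum\theta_X\big(\Phi(p_X)+\ell_X(p)\big)\ge\min_X\Phi(p_X).\qquad\square$$

## 4 Proof of Theorem 5

### 4.1 The doubling procedure

A *task* is a condition on an affine function. A *solver* receives a list of tasks and returns a convex combination of answers of the responder that meets all of them. The responder itself is a solver for the *point tasks* "$\ell(p)\ge0$", $p\in P$.

We shall define harder and harder tasks, arranged in levels. With each task $\tau$ of level $i+1$ we associate an *initial task* of level $i$. For each function $\ell$ that meets the initial task, we also define at most one *follow-up task* $\tau[\ell]$ of level $i$. A solver for level $i$ then gives a solver for level $i+1$ as follows.

**Doubling**

**Step 0.** Receive a list $\mathcal L$ of tasks of level $i+1$. Let $\mathcal L'$ be the list of their initial tasks. Set $t=1$.

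**Step 1.** Call the solver of level $i$ on $\mathcal L'$, and let $\ell_t$ be its answer. If $t=h$, go to Step 3.

**Step 2.** For each $\tau\in\mathcal L$ add $\tau[\ell_t]$ to $\mathcal L'$, if it is defined. Set $t\leftarrow t+1$ and go to Step 1.

**Step 3.** Return a Radon point $\ell$ of $\ell_1,\dots,\ell_h$.

This makes $h$ calls, each with at most $h|\mathcal L|$ tasks. By Lemma 4, the output has the following property for each $\tau\in\mathcal L$.

> $(*)$ Every point violated by $\ell$ is violated by $\ell_s$ and $\ell_t$ for some $s<t$. The function $\ell_s$ meets the initial task of $\tau$, and $\ell_t$ meets $\tau[\ell_s]$ if it is defined.

A point task can be included in a list of any level. It is handed down unchanged to all calls, and it is preserved by convex combinations.

We use Doubling in three stages of $O(\log m)$ levels each. In the first stage the violated points are pushed close to the boundary of a given polytope. In the second their volume becomes exponentially small. In the third they are confined to faces of lower and lower dimension, until no vertex is violated.

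### 4.2 Distance

**Lemma 11** *With $O(\log m)$ levels of Doubling over the responder, we obtain a solver for the tasks*
$$\operatorname{vol}\big(Q\cap V(\ell)\big)\le\frac{1}{2h^2}\operatorname{vol}(Q). \tag{3}$$
*Here $Q$ is as in Theorem 1, $\dim Q\ge1$, and volume is measured in the affine hull of $Q$. Each task of the lowest level is replaced by at most $2m$ point tasks.*

*Proof.* Put $\delta=1/(2h^2m)$. Let $n_0$ be the least positive integer with $(5/4)^{n_0}\ge Rm(n_0+1)/\delta$. Since $h\le m+3$, we have $n_0=O(\log m)$. For each $Q$ fix the coordinates of Theorem 1(c), and let $k=\dim Q$. For $0\le i\le n_0$ define
$$\sigma=\frac{\delta}{n_0+1},\qquad K_i=\big(1-(i+1)\sigma\big)Q,\qquad r_i=\Big(\frac54\Big)^i\frac{\sigma}{m}.$$
Since $U(0,1)\subseteq Q$, we have
$$K_0+U(0,\sigma)\subseteq Q,\qquad K_{i+1}+U(0,\sigma)\subseteq K_i. \tag{4}$$
A task of level $i$ is a pair $(Q,q)$ with $q\in K_i$. It requires that $\ell\ge0$ on $K_i\cap U(q,r_i)$.

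At level 0 we use the point tasks $q\pm\sigma e_j$, $1\le j\le k$. These points are in $Q$ by (4), and their convex hull contains $U(q,r_0)$.

Let $\tau=(Q,q)$ have level $i+1$. Its initial task is the same pair at level $i$. Given $\ell_s$ that meets the initial task, let $H_s$ be the halfspace of Lemma 3 with $\gamma=r_0/4$. If $K_{i+1}\cap H_s$ is empty, there is no follow-up task. Otherwise let $q_s$ be the point of $K_{i+1}\cap H_s$ nearest to $q$, and put $\tau[\ell_s]=(Q,q_s)$.

There is a point of $V(\ell_s)$ within distance $\gamma$ of $q_s$. By (4) it belongs to $K_i$, so its distance from $q$ is greater than $r_i$. Hence $\|q_s-q\|\ge 3r_i/4$.

Now let $p\in K_{i+1}$ be violated by the output, and take $s<t$ as in $(*)$. Then $p\in K_{i+1}\cap H_s$, so $q_s$ is defined. Since $\ell_t$ meets $\tau[\ell_s]$ and violates $p$, we have $\|p-q_s\|>r_i$. As $q_s$ is the projection of $q$ on a convex set that contains $p$,
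$$\|p-q\|^2\ge\|p-q_s\|^2+\|q_s-q\|^2>\Big(1+\frac9{16}\Big)r_i^2=r_{i+1}^2 .$$
Thus the output meets $\tau$.

We have $r_{n_0}\ge R$, so a function that meets $(Q,0)$ at level $n_0$ is nonnegative on $(1-\delta)Q$. It violates at most a fraction $1-(1-\delta)^k\le m\delta$ of $Q$. This is (3).

The point $q_s$ is computed with Theorem 1(b), after a scaling. It is the image of $q$ under the orthogonal projection on the affine hull of a face of $K_{i+1}\cap H_s$. The encoding length of that map has a polynomial bound that does not depend on $q$. So each level adds only $m^{O(1)}$ bits to a common denominator, and all the points are short. □

### 4.3 Volume

**Lemma 12** *Let $\varepsilon\in(0,1/4)$ be short. With $O(\log m)$ further levels of Doubling, we obtain a solver for the tasks*
$$\operatorname{vol}\big(F\cap V(\ell)\big)\le\varepsilon\operatorname{vol}(F), \tag{5}$$
*where $F$ is a face of $P$ of positive dimension.*

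*Proof.* Put $n_1=\lceil\log_2\log_2(1/\varepsilon)\rceil=O(\log m)$, and
$$\varepsilon_i=h^{-2}\,2^{-2^i},\qquad \omega_i=\tfrac12\,\varepsilon\, h^{2(i-n_1)},\qquad 0\le i\le n_1 .$$
Then $\varepsilon_{i+1}=h^2\varepsilon_i^2$ and $\omega_{i+1}=h^2\omega_i$.

For each $F$ fix the coordinates of Theorem 1(c), let $k=\dim F$, and normalize volume so that $\operatorname{vol}(F)=1$. Before normalization, $F$ has volume at least $k^{-k}$, and a slab of width $\gamma$ meets $U(0,R)$ in volume at most $\gamma(2R)^{k-1}$. So for the short number $\gamma=\omega_0(2mR)^{-m}$, such a slab meets $F$ in normalized volume at most $\omega_0$.

A task of level $i$ is a $k$-dimensional polytope $Q$, obtained by intersecting $F$ with at most $n_1-i$ halfspaces given by Lemma 3 for this $\gamma$. It requires
$$\operatorname{vol}\big(Q\cap V(\ell)\big)\le\varepsilon_i\operatorname{vol}(Q)+\omega_i .$$
All the halfspaces are computed in the coordinates of $F$ with the same $\gamma$, so their lengths have a common polynomial bound. Lemma 11 gives a solver for level 0.

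Let $\tau=Q$ have level $i+1$. Its initial task is $Q$ at level $i$. Given $\ell_s$ that meets it, let $H_s$ be the halfspace of Lemma 3. The points of $Q\cap H_s$ that are not in $V(\ell_s)$ lie in a slab of width $\gamma$. Hence
$$\operatorname{vol}(Q\cap H_s)\le\varepsilon_i\operatorname{vol}(Q)+2\omega_i .$$
If $Q\cap H_s$ has dimension $k$, put $\tau[\ell_s]=Q\cap H_s$. Otherwise it has volume zero, and there is no follow-up task. In both cases, for $t>s$,
$$\operatorname{vol}\big(Q\cap V(\ell_s)\cap V(\ell_t)\big)\le\varepsilon_i\operatorname{vol}(Q\cap H_s)+\omega_i\le\varepsilon_i^2\operatorname{vol}(Q)+2\omega_i .$$
There are fewer than $h^2/2$ pairs $s<t$, so by $(*)$ the output meets $\tau$.

At level $n_1$ we have $\varepsilon_{n_1}+\omega_{n_1}\le\varepsilon$, which gives (5). □

### 4.4 Dimension

A small volume is not enough, because $\ell$ may violate a vertex by an arbitrarily small amount. To handle this we pass to faces. Call $p$ a *$D$-point* if its entries in $\mathbb R^E$ are rationals with a common denominator at most $D$. Put $\Gamma=m(m+1)^2\Delta$.

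**Lemma 13** *Let $F$ be a nonempty face of $P$, $\ell$ an affine function and $D$ a short positive integer. With $m^{O(1)}$ operations we can either conclude that $\ell$ violates no $D$-point of $F$, or find a face $G\subseteq F$ such that*

*(i) $G$ contains all the $D$-points of $F$ violated by $\ell$, and*

*(ii) $\ell$ violates a $\Gamma D$-point in the relative interior of $G$.*

*Proof.* We start with $G=F$ and maintain (i). Let $v$ be a vertex that minimizes $\ell$ over $G$. If $\ell(v)\ge0$, we stop with the first conclusion. Otherwise let $z$ be the average of $\dim G+1$ affinely independent vertices of $G$, and put
$$\eta=\frac1{m(m+1)\Delta D},\qquad q=v+\eta(z-v).$$
Then $q$ is a $\Gamma D$-point in the relative interior of $G$. If $\ell(q)<0$, we return $G$. This always happens when $\dim G=0$.

Suppose that $\ell(q)\ge0$, that is,
$$0<-\ell(v)\le\eta\big(\ell(z)-\ell(v)\big).$$
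Use Theorem 2(a) to write $\ell-\ell(v)=\sum_j\lambda_js_j$ on $G$. Choose $j$ with $\lambda_js_j(z)\ge(\ell(z)-\ell(v))/m$. In particular $\lambda_j>0$. For every $p\in G\cap V(\ell)$ we have
$$\lambda_js_j(p)\le\ell(p)-\ell(v)<-\ell(v)\le\eta\, m\,\lambda_js_j(z).$$
Since $s_j(z)\le(m+1)\Delta$, this gives $0\le s_j(p)<1/D$. The coefficients of $s_j$ are integers, so $s_j(p)=0$ if $p$ is a $D$-point. We replace $G$ by its facet $\{s_j=0\}$, which preserves (i), and repeat. The dimension can decrease at most $m$ times. □

**Lemma 14** *For a suitable short $\varepsilon$ in Lemma 12, with $\lceil\log_2(m+1)\rceil$ further levels of Doubling we obtain a function that is nonnegative on $P$.*

*Proof.* Put $n_2=\lceil\log_2(m+1)\rceil$ and $D_i=\Gamma^{\,n_2-i}$ for $0\le i\le n_2$. These numbers are short. For $p\in P$, let $\dim(p)$ be the dimension of the smallest face of $P$ that contains $p$. A task of level $i$ is a nonempty face $F$. It requires
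$$\dim(p)\le\dim F-2^i\qquad\text{for every $D_i$-point } p\in F\cap V(\ell). \tag{6}$$

At level 0 this says that no $D_0$-point in the relative interior of $F$ is violated. If $F$ is a vertex, this is a point task. Otherwise we use Lemma 12 with $\varepsilon=\frac13(m^2\Delta D_0)^{-m}$.

To see that this is enough, view $F$ as a full-dimensional 0-1 polytope as in Section 2.1, and let $p$ be a $D_0$-point in its interior. Every facet function is at least $1/D_0$ at $p$, so
$$U\big(p,\,1/(m\Delta D_0)\big)\subseteq F\subseteq U(p,m).$$
If $\ell(p)<0$, then $\ell$ violates at least half of the smaller ball. This contradicts (5).

Let $\tau=F$ have level $i+1$. Its initial task is $F$ at level $i$. Given $\ell_s$ that meets it, apply Lemma 13 with $D=D_{i+1}$. If a face $G_s$ is returned, put $\tau[\ell_s]=G_s$. Otherwise there is no follow-up task. By (ii), $\ell_s$ violates a $D_i$-point in the relative interior of $G_s$. So (6) for $\ell_s$ gives
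$$\dim G_s\le\dim F-2^i .$$

Now let $p\in F$ be a $D_{i+1}$-point violated by the output, and take $s<t$ as in $(*)$. Then $G_s$ is defined, and $p\in G_s$ by (i). The point $p$ is also a $D_i$-point, and $\ell_t$ meets the task $G_s$. Therefore
$$\dim(p)\le\dim G_s-2^i\le\dim F-2^{i+1},$$
and the output meets $\tau$.

Finally we solve the single task $P$ at level $n_2$. Since $\dim P-2^{n_2}<0$, no 1-point of $P$ is violated. The vertices are 1-points, so the function is nonnegative on $P$. □

### 4.5 The number of operations

The three stages form one recursion of depth $n=n_0+n_1+n_2=O(\log m)$, which starts with one task. Each level multiplies the number of calls by $h$, and the length of a list by at most $h$. So the responder is called $h^n=m^{O(\log h)}$ times, each time with at most $2mh^n$ short points. Preparing a task or a Radon point takes $m^{O(1)}$ operations. The weights $\theta_X$ are products of the weights of the Radon points along the recursion.

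All tasks have short descriptions. The weights of a Radon point are obtained from determinants of order at most $h$, so each level multiplies the length of the coefficients by $h^{O(1)}$. The total factor is $h^{O(n)}=m^{O(\log h)}$. Then Theorem 5 follows from Lemmas 11, 12 and 14. □

## 5 Perfect matchings

The perfect matching polytope has no linear formulation of polynomial size [16], so the game on perfect matchings cannot be solved by writing down such a formulation. Here we use the local structure of this polytope to obtain a polynomial reduction. For $B\in\mathcal F$ let $C_B=\chi^B+\operatorname{cone}(P-\chi^B)$. We optimize over small boxes, as in [13], and let the ellipsoid method choose the boxes.

**Theorem 15** *Suppose that for each $B\in\mathcal F$ we can construct in polynomial time a linear system, possibly with extra variables, whose projection is $C_B$. Then the game of Section 3.1 can be solved with $m^{O(1)}$ explicit linear programs of size $(md)^{O(1)}$, and $(md)^{O(1)}$ other operations, on numbers of polynomial length.*

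*Proof.* Put $\beta=1/(2m(m+1)\Delta)$ and $W(u)=u+[-\beta,\beta]^m$. Let $p^*$ be optimal for the defender, and let $W^*=p^*+[-\beta/2,\beta/2]^m$. Given a short point $u$, we shall either solve the game or find a short hyperplane that separates $u$ from $W^*$. This cube lies in $[-1,2]^m$ and has volume $\beta^m$, so the ellipsoid method [8] reaches the first case after $m^{O(1)}$ steps.

If $P\cap W(u)=\emptyset$, we separate $u$ from the polytope $P+[-\beta,\beta]^m$, which contains $W^*$. Otherwise we find a short $p\in P\cap W(u)$ and decompose it into at most $m+1$ vertices. Let $\chi^B$ have the largest weight. A facet function of $P$ that is positive at $\chi^B$ is at least $1/(m+1)$ at $p$, and so it is nonnegative on $W(u)$. Thus $P\cap W(u)=C_B\cap W(u)$.

We minimize $\max_i(a_i\cdot y-c_i)$ over $y\in C_B\cap W(u)$. This is an explicit linear program, and its value $\mu_u$ is at least $\hat\mu$. Its dual gives a probability vector $x$, and a vector $g$ of net multipliers for the box, such that
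$$x(Ay-c)+g\cdot(y-u)-\beta\|g\|_1\ge\mu_u\qquad\text{for all }y\in C_B. \tag{7}$$
Recall that $P\subseteq C_B$. If $g=0$, then $x$ and the primal solution are optimal for the game, and we finish with Theorem 2(b).

If $g\ne0$, then (7) at $y=p^*$ gives $g\cdot(p^*-u)\ge\beta\|g\|_1$. Scale $g$ so that $\|g\|_1=1$, and find by bisection a short $\bar g$ with $\|\bar g-g\|_1\le\beta/8$. For $y\in W^*$ we have $\|y-u\|_\infty\le2$, and hence $\bar g\cdot(y-u)\ge\beta/2-\beta/4>0$. This is the required hyperplane. □

For perfect matchings the hypothesis was proved by Ventura and Eisenbrand [19]. By Edmonds' description [6], $C_B$ is defined by the degree equations, nonnegativity outside $B$, and the odd cut inequalities for the cuts that contain exactly one edge of $B$. For an edge $uv\in B$, delete $uv$ and contract the other edges of $B$. The inequalities for the cuts through $uv$ then say that the capacities $y$ admit a flow from $u$ to $v$ of value at least $1-y(uv)$. This is a system of polynomial size, and we have the following.

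**Corollary 16** *If the defender picks a perfect matching of a graph, the game with arbitrary $A$ and $c$ reduces to explicit linear programming in strongly polynomial time.*
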